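# A Short Proof of the Asymptotic Efficiency of Fused Inverse Regression

Claude

*Autonomous unpublished manuscript*

Cook and Zhang (2014) showed that their fused inverse regression estimators are $\sqrt n$-consistent and asymptotically normal. They also showed that the optimally weighted version, FIRE, is efficient with respect to the fused data and is asymptotically at least as precise as the estimator from any one of its slicing schemes. We give an elementary proof of this theorem in its original setting: fixed slices, finite fourth moments, known dimension, linearity and coverage for each scheme, and nonsingular limiting weight and covariance matrices. The limit law follows from one inequality and one rank bound, with no local coordinates, first-order conditions or Taylor remainders. A single covariance identity then gives both efficiency and the comparison with the individual schemes, which holds jointly over the schemes.

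KEY WORDS: Central subspace; Gauss–Markov theorem; Inverse regression estimator; Minimum discrepancy; Rank constraint.

## 1. INTRODUCTION

A regression of a response $Y$ on predictors $X\in\mathbb R^p$ is easier to view and to model when $X$ can be replaced by a few linear combinations. Sufficient dimension reduction seeks the smallest subspace $\operatorname{span}(\beta)$ for which $Y$ is independent of $X$ given $\beta^TX$. This is the central subspace $\mathcal S_{Y|X}$ (Cook 1998), and we denote its dimension by $d$.

Li (1991) estimated this subspace from the means of $X$ within slices of $Y$. Cook and Ni (2005) combined the slice means optimally by minimizing a quadratic discrepancy, obtaining the inverse regression estimator (IRE). Cook and Zhang (2014) eased the choice of slices by fitting several slicing schemes at once. Their main result, Theorem 2, gives the limit law of the fused estimator and shows that, with optimal weights, fusing cannot increase the asymptotic variance.

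The obstacle in proving such results is that the fitted matrix is a product whose factors are not identified. Cook and Ni (2005) used Shapiro's (1986) theory of overparameterized models, with further lemmas to accommodate estimated weights. One can instead choose local coordinates and apply the theory of minimum distance estimation (Newey and McFadden 1994). Closest to the present work, Portier and Delyon (2014, Proposition 2 of the arXiv version) used Lagrange conditions to show that a least-squares fit on a smooth manifold is asymptotically a linear projection. The conclusion of our Lemma 2 is a special case of theirs.

In this article, we prove Cook and Zhang's theorem, under its standing conditions (C1)–(C3) below, without any of these results. We record two relations that the fit satisfies exactly and let $n\to\infty$ in them. We then observe that the single-scheme estimators, placed side by side, are among the competitors that FIRE dominates. The variance comparison therefore needs no separate calculation.

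Several ideas are borrowed. Rescaling a constraint set about the true value goes back to Chernoff (1954); see also Geyer (1994). Our rank bound is a basis-free variant of an argument that Olikier et al. (2025, sec. 5.1.2) used for the tangent cone of the matrices of bounded rank. Lemma 1 is the standard limit theorem for least squares (White 1980). The covariance identity is the Gauss–Markov argument (Aitken 1935; Hausman 1978). That additional moment conditions cannot reduce efficiency is also well known (see Breusch et al. 1999).

Section 2 defines the estimators, Section 3 states the results, and Section 4 compares the argument with earlier ones. Complete proofs are in the Appendix.

For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite. For a matrix $M$ and a symmetric $\Psi$ of matching order, we write $\|M\|_\Psi^2=\operatorname{vec}(M)^T\Psi\operatorname{vec}(M)$. Convergence in distribution is denoted by $\Rightarrow$.

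## 2. SETTING AND ESTIMATORS

### 2.1 Review of Single-Scheme Estimation

Let $\mu=\mathrm E(X)$ and $\Sigma=\operatorname{cov}(X)$. For $j=1,\dots,K$, scheme $j$ partitions the range of $Y$ into $h_j$ slices, with indicator vector $J^{(j)}$ and probabilities $f_y^{(j)}=\mathrm E(J_y^{(j)})>0$. As in the asymptotic analysis of Cook and Zhang (2014, sec. 3.1), the slices are treated as nonrandom. They may, for example, be cut at population quantiles.

Fix $A_j\in\mathbb R^{h_j\times(h_j-1)}$ with $A_j^TA_j=I$ and $A_j^T1_{h_j}=0$, and put

$$
\xi_y^{(j)}=\Sigma^{-1}\{\mathrm E(X\mid J_y^{(j)}=1)-\mu\},\qquad
\zeta^{(j)}=\big(f_1^{(j)}\xi_1^{(j)},\dots,f_{h_j}^{(j)}\xi_{h_j}^{(j)}\big)A_j .
$$

The data matrix $\hat\zeta^{(j)}$ is obtained by substituting sample moments. Let $\Gamma_j$ be its asymptotic covariance matrix, which is given in Lemma 1. The IRE $(\hat\beta_j,\hat\nu_j)$ minimizes

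$$
\|\hat\zeta^{(j)}-BC\|^2_{\hat\Gamma_j^{-1}} \tag{2.1}
$$

over semiorthogonal $B\in\mathbb R^{p\times d}$ and arbitrary $C\in\mathbb R^{d\times(h_j-1)}$.

The following conditions come from Sections 2 and 3 of Cook and Zhang (2014).

- **(C1)** The pairs $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)$, the predictors have finite fourth moments, and $\Sigma>0$.
- **(C2)** The dimension $d$ is known, and $\operatorname{span}(\zeta^{(j)})=\mathcal S_{Y|X}$ for each $j$.
- **(C3)** For each $j$, $\hat\Gamma_j\to\Gamma_j>0$ in probability.

The equality in (C2) is what the linearity and coverage conditions provide, and we use them in no other way. For a fixed basis $\beta\in\mathbb R^{p\times d}$ of $\mathcal S_{Y|X}$, it says that $\zeta^{(j)}=\beta\nu_j$ with $\nu_j$ of rank $d$.

### 2.2 Fused Estimators

Let $m=\sum_j(h_j-1)$, and join the data matrices into the $p\times m$ matrix $\hat\zeta_F=(\hat\zeta^{(1)},\dots,\hat\zeta^{(K)})$. Its population version is $\zeta_F=(\zeta^{(1)},\dots,\zeta^{(K)})$, which under (C2) equals $\beta\nu_F$ with $\nu_F=(\nu_1,\dots,\nu_K)$.

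Given a symmetric weight matrix $\hat\Psi$, the fused estimator $(\hat\beta_F,\hat\omega_F)$ minimizes

$$
\|\hat\zeta_F-BC\|^2_{\hat\Psi} \tag{2.2}
$$

over semiorthogonal $B\in\mathbb R^{p\times d}$ and arbitrary $C\in\mathbb R^{d\times m}$. We partition $\hat\omega_F=(\hat\omega_1,\dots,\hat\omega_K)$ by scheme.

In (2.1) and (2.2), the product $BC$ ranges over exactly the matrices of rank at most $d$. This set is closed, so a minimizer exists whenever the weight matrix is positive definite. Our results hold for any measurable choice of minimizer. The estimators may be defined arbitrarily on events whose probability tends to zero.

## 3. ASYMPTOTIC PROPERTIES

### 3.1 Normality of the Data Matrix

Stack $A_1^TJ^{(1)},\dots,A_K^TJ^{(K)}$ into a bounded random vector $g\in\mathbb R^m$. The fused data matrix is the matrix of least-squares slopes of $g$ on $X$. Define the population residual and the scaled error by

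$$
e=g-\mathrm E(g)-\zeta_F^T(X-\mu),\qquad G_n=\sqrt n(\hat\zeta_F-\zeta_F).
$$

**Lemma 1.** Under (C1), $\operatorname{vec}(G_n)\Rightarrow N(0,\Gamma_F)$, where

$$
\Gamma_F=\operatorname{cov}\big[\operatorname{vec}\{\Sigma^{-1}(X-\mu)e^T\}\big].
$$

This is the matrix $\Gamma_F$ of Cook and Zhang, and its diagonal blocks are $\Gamma_1,\dots,\Gamma_K$. When $\Gamma_F>0$ and $\hat\Psi\to\Gamma_F^{-1}$ in probability, the fused estimator is called FIRE.

### 3.2 Linearization of a Low-Rank Fit

The next lemma applies to both (2.1) and (2.2). For a matrix $\nu$ with $d$ rows and $k$ columns, define the linear subspace

$$
\mathcal T(\nu)=\{\operatorname{vec}(U\nu+\beta R):\ U\in\mathbb R^{p\times d},\ R\in\mathbb R^{d\times k}\}.
$$

**Lemma 2.** Let $\zeta=\beta\nu\in\mathbb R^{p\times k}$ have rank $d$. Suppose that $\sqrt n(\hat\zeta-\zeta)=O_p(1)$ and that $\hat\Psi\to\Psi>0$ in probability. If $\tilde\zeta$ minimizes $\|\hat\zeta-M\|^2_{\hat\Psi}$ over the matrices $M$ of rank at most $d$, then

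$$
\sqrt n\operatorname{vec}(\tilde\zeta-\zeta)=P\sqrt n\operatorname{vec}(\hat\zeta-\zeta)+o_p(1),
$$

where $P$ is the orthogonal projection onto $\mathcal T(\nu)$ in the $\Psi$ inner product.

### 3.3 Consistency and Efficiency of the Fused Estimators

Let $P_\Psi$ be the projection onto $\mathcal T(\nu_F)$ in the $\Psi$ inner product. Let $P_j$ be the projection onto $\mathcal T(\nu_j)$ in the $\Gamma_j^{-1}$ inner product, and put $P_0=\operatorname{diag}(P_1,\dots,P_K)$.

Efficiency with respect to a data matrix usually means having the smallest asymptotic covariance over all weight matrices or, more broadly, over all smooth Fisher-consistent functions of the data matrix. One class of competitors covers both meanings. Call an estimator $\check\zeta$ of $\zeta_F$ *locally unbiased* if there is a nonrandom matrix $L$ such that

$$
\sqrt n\operatorname{vec}(\check\zeta-\zeta_F)=L\operatorname{vec}(G_n)+o_p(1)
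\quad\text{and}\quad Lt=t\ \text{ for all }t\in\mathcal T(\nu_F). \tag{3.1}
$$

**Theorem 1** (Cook and Zhang 2014, Theorem 2). Assume (C1)–(C3), and let $\hat\Psi\to\Psi>0$ in probability.

(a) The fused estimator and the collection of IREs are both $\sqrt n$-consistent for $\zeta_F$, with

$$
\begin{aligned}
\sqrt n\operatorname{vec}(\hat\beta_F\hat\omega_F-\zeta_F)&\Rightarrow N(0,W), & W&=P_\Psi\Gamma_FP_\Psi^T,\\
\sqrt n\operatorname{vec}\{(\hat\beta_1\hat\nu_1,\dots,\hat\beta_K\hat\nu_K)-\zeta_F\}&\Rightarrow N(0,V), & V&=P_0\Gamma_FP_0^T .
\end{aligned}
$$

In particular, $\hat\beta_F\hat\omega_j$ and $\hat\beta_j\hat\nu_j$ are asymptotically normal estimators of $\zeta^{(j)}$. Their asymptotic covariance matrices are the $j$th diagonal blocks $W_j$ of $W$ and $V_j$ of $V$.

(b) If $\Gamma_F>0$ and $\Psi=\Gamma_F^{-1}$, the fused estimator is asymptotically efficient with respect to $\hat\zeta_F$: every locally unbiased estimator has asymptotic covariance at least $W$. The locally unbiased estimators include

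1. the fused estimator with any positive definite limiting weight matrix;
2. the collection $(\hat\beta_1\hat\nu_1,\dots,\hat\beta_K\hat\nu_K)$;
3. $\phi(\hat\zeta_F)$, whenever $\phi$ is differentiable at $\zeta_F$ and $\phi(M)=M$ for all $M$ of rank $d$ near $\zeta_F$.

(c) Under the conditions of (b), $W\le V$. Hence $W_j\le V_j$ for $j=1,\dots,K$.

The joint inequality $W\le V$ is slightly stronger than the blockwise inequality originally stated.

The proof needs no formula for the projections, but one is readily available. The columns of $\Delta=(\nu_F^T\otimes I_p,\ I_m\otimes\beta)$ span $\mathcal T(\nu_F)$, so $P_\Psi=\Delta(\Delta^T\Psi\Delta)^\dagger\Delta^T\Psi$, where $\dagger$ denotes the Moore–Penrose inverse. With $\Delta_j=(\nu_j^T\otimes I_p,\ I_{h_j-1}\otimes\beta)$, the covariances of FIRE and IRE are therefore

$$
W=\Delta(\Delta^T\Gamma_F^{-1}\Delta)^\dagger\Delta^T,\qquad
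V_j=\Delta_j(\Delta_j^T\Gamma_j^{-1}\Delta_j)^\dagger\Delta_j^T .
$$

As Cook and Zhang noted, the comparison carries over to the estimated subspaces.

**Corollary 1.** Under the conditions of Theorem 1(b), the projections $\hat\beta_F\hat\beta_F^T$ and $\hat\beta_j\hat\beta_j^T$ are $\sqrt n$-consistent and asymptotically normal estimators of the projection onto $\mathcal S_{Y|X}$. The asymptotic covariance of the first is no larger than that of the second.

The proofs are unchanged if several schemes are grouped into one block of columns. Thus FIRE also dominates the FIRE computed from any nonempty subset of its schemes.

## 4. DISCUSSION

The shortest complete proof that we can assemble from earlier work follows Portier and Delyon (2014). It shows that the matrices of rank $d$ have smooth local defining equations and confines the estimator to the region where these hold. It then linearizes the Lagrange conditions, eliminates the multipliers, and identifies the tangent space. Proofs through local coordinates or Shapiro's theory need comparable differential machinery.

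Here those steps are replaced by relations (A.1) and (A.2), each verified in one line. Consistency, the rate and the effect of estimating the weights all come out of the same argument. Cook and Zhang's own proof is in an online supplement that we have not seen, so our comparison is with the methods just described.

Coverage cannot simply be dropped from the theorem. Let $Y$ be uniform on $(0,1)$ and let $X=(\sin 6\pi Y,\,0)^T+\varepsilon$, with $\varepsilon\sim N(0,I_2)$ independent of $Y$. Then $d=1$ and linearity holds, but three equal slices give $\zeta^{(1)}=0$ and $\Gamma_1\ge I_2\otimes\Sigma^{-2}/3>0$. For every $M$ of rank at most one, the triangle inequality in the $\hat\Gamma_1^{-1}$ norm gives

$$
\|\sqrt n\,\hat\beta_1\hat\nu_1-M\|\le 2\|\sqrt n\,\hat\zeta^{(1)}-M\| .
$$

The limit law of $\sqrt n\,\hat\zeta^{(1)}$ has full support. Hence the support of any limit law of $\sqrt n\,\hat\beta_1\hat\nu_1$ is exactly the set of singular $2\times2$ matrices. This is not an affine subspace, so the law is not normal. The normality of the fused estimator is less demanding: by Lemma 2, it is enough that the schemes span $\mathcal S_{Y|X}$ jointly.

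## APPENDIX: PROOFS

Besides the law of large numbers, the central limit theorem, Slutsky's theorem and continuous mapping, we use two basic facts about random vectors (van der Vaart 1998, Theorem 2.4 and Lemma 2.2).

- *Prohorov's theorem.* A sequence that is $O_p(1)$ has a subsequence converging in distribution.
- *Portmanteau lemma.* If $Z_n\Rightarrow Z$, the set $F$ is closed and $\Pr(Z_n\in F)\to1$, then $\Pr(Z\in F)=1$.

The delta method enters only in item 3 of Theorem 1(b) and in Corollary 1.

### A.1 Proof of Lemma 1

We take sample covariances with divisor $n$. Using $n-1$ in $\hat\Sigma$ would change $\hat\zeta_F$ by only $O_p(n^{-1})$.

The identity $f_y^{(j)}\xi_y^{(j)}=\Sigma^{-1}\operatorname{cov}(X,J_y^{(j)})$ and its sample version give

$$
\zeta_F=\Sigma^{-1}\operatorname{cov}(X,g),\qquad \hat\zeta_F=\hat\Sigma^{-1}\widehat{\operatorname{cov}}(X,g).
$$

Substituting $g=\mathrm E(g)+\zeta_F^T(X-\mu)+e$ yields $\mathrm E\{(X-\mu)e^T\}=0$ and

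$$
G_n=\hat\Sigma^{-1}\Big\{n^{-1/2}\sum_{i=1}^n(X_i-\mu)e_i^T-\sqrt n(\bar X-\mu)\bar e^{\,T}\Big\}.
$$

The summands have finite variance, because $g$ is bounded and $X$ has four moments. The last term is $o_p(1)$ because $\mathrm E(e)=0$, and $\hat\Sigma\to\Sigma$ in probability. The central limit theorem and Slutsky's theorem finish the proof. ∎

### A.2 Proof of Lemma 2

Put

$$
S_n=\sqrt n(\hat\zeta-\zeta),\qquad T_n=\sqrt n(\tilde\zeta-\zeta),\qquad Q=I_k-\nu^T(\nu\nu^T)^{-1}\nu .
$$

With probability tending to one, $\hat\Psi>0$ and two relations hold. First, the matrix $(\beta+n^{-1/2}U)(\nu+n^{-1/2}R)$ has rank at most $d$, so it fits no better than $\tilde\zeta$:

$$
\|S_n-T_n\|_{\hat\Psi}^2\le\|S_n-U\nu-\beta R-n^{-1/2}UR\|_{\hat\Psi}^2\quad\text{for all }U,R. \tag{A.1}
$$

Second, $\zeta Q=0$, so $T_nQ=\sqrt n\,\tilde\zeta Q$. Appending these columns to $\tilde\zeta=\zeta+n^{-1/2}T_n$ does not raise its rank:

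$$
\operatorname{rank}\big(\zeta+n^{-1/2}T_n,\ \ T_nQ\big)\le d. \tag{A.2}
$$

Taking $U=0$ and $R=0$ in (A.1) gives $\|T_n\|_{\hat\Psi}\le2\|S_n\|_{\hat\Psi}$, so $T_n=O_p(1)$. By Prohorov's theorem, every subsequence has a further subsequence along which

$$
(S_n,T_n,\hat\Psi,n^{-1/2})\Rightarrow(S,T,\Psi,0)
$$

for some random matrices $S$ and $T$.

The two relations place this quadruple in a fixed closed set. Indeed, (A.1) is a family of weak polynomial inequalities, and (A.2) says that all minors of order $d+1$ vanish. By the portmanteau lemma, almost surely

$$
\|S-T\|_\Psi\le\|S-U\nu-\beta R\|_\Psi\ \text{ for all }U,R,
\qquad\text{and}\qquad \operatorname{rank}(\zeta,\ TQ)\le d. \tag{A.3}
$$

Since $\zeta$ already has rank $d$, the rank bound forces $TQ=\beta R_0$ for some $R_0$. Therefore

$$
T=T(I_k-Q)+TQ=\{T\nu^T(\nu\nu^T)^{-1}\}\nu+\beta R_0,
$$

and $\operatorname{vec}(T)\in\mathcal T(\nu)$. The inequality in (A.3) now says that $\operatorname{vec}(T)$ is the point of $\mathcal T(\nu)$ nearest to $\operatorname{vec}(S)$. That is, $\operatorname{vec}(T)=P\operatorname{vec}(S)$.

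Thus every subsequence of $\operatorname{vec}(T_n)-P\operatorname{vec}(S_n)$ has a further subsequence tending to zero in distribution. The whole sequence therefore tends to zero in probability. ∎

### A.3 Proof of Theorem 1

(a) By Lemma 1, (C2) and (C3), Lemma 2 applies to $\hat\zeta_F$ and to each $\hat\zeta^{(j)}$. It gives the expansion in (3.1), with $L=P_\Psi$ for the fused estimator and $L=P_0$ for the collection of IREs. Both limit laws follow from Lemma 1.

(b) Write $P$ for $P_\Psi$ with $\Psi=\Gamma_F^{-1}$. An orthogonal projection is self-adjoint, so $\Gamma_F^{-1}P=P^T\Gamma_F^{-1}$, or equivalently $\Gamma_FP^T=P\Gamma_F$. If $L$ satisfies (3.1), then $LP=P$, and so

$$
(L-P)\Gamma_FP^T=(L-P)P\,\Gamma_F=0 .
$$

Writing $L=P+(L-P)$, we find that the competitor has asymptotic covariance

$$
L\Gamma_FL^T=W+(L-P)\Gamma_F(L-P)^T\ \ge\ W. \tag{A.4}
$$

It remains to check that $L$ fixes $\mathcal T(\nu_F)$ in the three listed cases.

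1. For any limiting weight matrix, $L$ is a projection onto $\mathcal T(\nu_F)$.
2. Partition $R=(R_1,\dots,R_K)$ by scheme. The $j$th block of $U\nu_F+\beta R$ is $U\nu_j+\beta R_j$, whose vectorization is fixed by $P_j$. Hence $P_0$ fixes $\mathcal T(\nu_F)$.
3. The delta method gives the expansion in (3.1), with $L$ the derivative of $\phi$ at $\zeta_F$ in vectorized form. For small $s$, the matrix $M_s=(\beta+sU)(\nu_F+sR)$ has rank $d$, so $\phi(M_s)=M_s$. Differentiating at $s=0$ shows that $L$ fixes $\operatorname{vec}(U\nu_F+\beta R)$.

(c) Take $L=P_0$ in (A.4) to get $W\le V$, and then take diagonal blocks. ∎

### A.4 Proof of Corollary 1

For $M\in\mathbb R^{p\times(h_j-1)}$, put $N=M\nu_j^T$ and $\pi(M)=N(N^TN)^{-1}N^T$. At $M=\zeta^{(j)}$, the matrix $N=\beta\nu_j\nu_j^T$ has rank $d$. Hence $\pi$ is smooth in a neighborhood of $\zeta^{(j)}$, and $\pi(\zeta^{(j)})$ is the projection onto $\mathcal S_{Y|X}$.

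If $M=BC$ lies in this neighborhood and $B\in\mathbb R^{p\times d}$ is semiorthogonal, then $\operatorname{span}(N)=\operatorname{span}(B)$, so $\pi(M)=BB^T$. With probability tending to one, therefore,

$$
\hat\beta_F\hat\beta_F^T=\pi(\hat\beta_F\hat\omega_j),\qquad \hat\beta_j\hat\beta_j^T=\pi(\hat\beta_j\hat\nu_j).
$$

Let $\dot\pi$ be the derivative of $\pi$ at $\zeta^{(j)}$ in vectorized form. The delta method gives normal limits with covariances $\dot\pi W_j\dot\pi^T$ and $\dot\pi V_j\dot\pi^T$. The first is no larger than the second by Theorem 1(c). ∎
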